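\documentclass{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\p}[1]{\mathtt{#1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\Q}{\mathfrak{Q}}
\newcommand{\brake}{\mathit{brake}}
\newcommand{\len}{\mathit{len}}
\newcommand{\rnd}{\mathit{rnd}}
\newcommand{\dep}{\mathit{dep}}
\newcommand{\DT}{\mathrm{DTIME}}
\newcommand{\NT}{\mathrm{NTIME}}

\title{Capturing Homomorphism-Closed Complexity Classes\\ with the Terminating Chase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
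\maketitle

\begin{abstract}
Existential rules with terminating standard chase are known to express exactly the decidable homomorphism-closed queries. We determine what this costs, from exponential time upwards. Let $r$ be a nondecreasing, constructible function of the number of database elements that is at least a polynomial fixed by the input schema. We prove that chase-terminating rule sets with derivations of length $2^{O(r)}$, with $O(r)$ breadth-first rounds, and with nulls of depth $O(r)$ on input databases capture the homomorphism-closed queries in $\DT(2^{O(r)})$, $\NT(2^{O(r)})$, and $\DT(2^{2^{O(r)}})$, respectively. At the polynomial level, the question becomes one of proof complexity: rule sets with terminating Datalog-first chase and polynomially long derivations of the answer capture the homomorphism-closed queries in NP if and only if Extended Frege is an optimal proof system.
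\end{abstract}

\section{Introduction}

Existential rules extend Datalog with existential quantifiers in rule heads. They are commonly evaluated by the \emph{chase}, which keeps adding facts, and new elements where needed, until all rules hold. Which properties of a database can be recognised in this way is well understood. Rudolph and Thomazo \cite{RT15} proved that arbitrary rule sets express the recursively enumerable queries that are closed under homomorphisms. Bourgaux, Carral, Kr\"otzsch, Rudolph, and Thomazo \cite{BCKRT21} proved that rule sets with terminating standard chase express exactly the decidable ones.

The latter theorem does not say how long the chase runs. Its termination argument waits for fairness to trigger an ``emergency brake'', which gives no bound on the number of steps (see also \cite{CGLT25}). Its rules simulate a deterministic machine step by step, so even a breadth-first chase needs as many rounds as the machine needs steps. Bourgaux et al.\ leave complexity as future work, and they expect that some chase variants are not worst-case optimal. This leads to our question:

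\smallskip
\noindent\emph{Which queries can the terminating chase express within given resources?}
\smallskip

We give exact answers for three resources. Let $r(n)$ be a nondecreasing, constructible bound that is at least $(n+1)^{\max(4,\alpha)}$, where $n$ is the number of elements of the input and $\alpha$ is the maximal arity of the input schema.

\begin{center}
\begin{tabular}{lll}
\toprule
Bound on input databases & Homomorphism-closed queries in & For polynomial $r$\\
\midrule
$2^{O(r)}$ rule applications & $\DT(2^{O(r)})$ & EXPTIME\\
$O(r)$ breadth-first rounds & $\NT(2^{O(r)})$ & NEXPTIME\\
nulls of depth $O(r)$ & $\DT(2^{2^{O(r)}})$ & 2EXPTIME\\
\bottomrule
\end{tabular}
\end{center}

\noindent\emph{In each row, the chase-terminating rule sets that obey the bound capture the given class.}
\smallskip

The first and third bounds hold for every order of rule applications, and the second for every order within the rounds. Termination holds on all databases, including those that contain auxiliary predicates. Every decidable query meets the time bounds for some $r$, so each row implies the theorem of \cite{BCKRT21}.

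One might hope that the second row extends to logarithmically many rounds and NP. We show that this would make Extended Frege an optimal propositional proof system, whereas it is not known that any optimal system exists \cite{KP89}. For a weaker goal we obtain an equivalence. Extended Frege is optimal exactly if every homomorphism-closed query in NP has a rule set with terminating Datalog-first chase and polynomially long derivations of the answer.

Apart from \cite{BCKRT21}, the closest work is the following. Kr\"otzsch, Marx, and Rudolph \cite{KMR19} express particular queries of up to non-elementary complexity, and ask how the strategy affects efficiency. Hanisch and Kr\"otzsch \cite{HK24} give decidable criteria for Datalog-first termination with $k$-EXPTIME-complete data complexity. Gottlob, Rudolph, and \v{S}imkus \cite{GRS14} capture EXPTIME by weakly guarded rules with stratified negation.

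We borrow the emergency brake and the terminating construction of sets from \cite{KMR19}, in the form developed in \cite{BCKRT21}. The case distinction over ``worlds'' also comes from \cite{BCKRT21}. Building long words by repeated pairing is a familiar device (see, e.g., \cite{HK24}), as is the repeated squaring of runs \cite{Sav70}. Our construction combines these tools in a sequence of tests of growing size, arranged so that a large enough test cannot be passed without pulling the brake.

\section{Preliminaries}

\paragraph*{Rules and Databases}
As in \cite{BCKRT21}, a \emph{database} is a finite set of facts whose arguments are \emph{nulls}. A \emph{rule} has the form $\beta\to\exists\vec z.\,\eta$, where $\beta$ and $\eta$ are conjunctions of constant-free atoms and $\beta$ may be empty. Every variable of $\eta$ outside $\vec z$ occurs in $\beta$; these variables form the \emph{frontier}. In a \emph{Datalog} rule, $\vec z$ is empty. Rule sets are finite.

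\paragraph*{Derivations and the Chase}
A \emph{trigger} is a rule with a homomorphism from its body to a database. It is \emph{applicable} if the homomorphism does not extend to the head. Applying it adds the head, with fresh nulls for $\vec z$. A \emph{derivation} is a finite or infinite sequence of applications of applicable triggers. Nulls of its initial database are \emph{old}, and the others are \emph{new}. Old nulls have \emph{depth} $0$. The depth of a new null exceeds by one the maximal depth of the frontier values of the trigger that creates it.

A \emph{chase} is a derivation that is fair: no trigger stays applicable forever. A rule set is \emph{chase-terminating} if all its chases, from all databases over any schema, are finite. A chase is \emph{Datalog-first} if other rules are applied only when all Datalog rules hold. It is \emph{breadth-first} if it proceeds in \emph{rounds}. A round goes through the triggers that are applicable at its start, in any order, and applies those that are still applicable. More generally, a \emph{sweep} is a segment of a derivation after which all triggers that were applicable at its start are inapplicable.

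A \emph{relaxed derivation} may also apply triggers that are not applicable.

\begin{fact}\label{f:relaxed}
Fix a rule set. If a relaxed derivation yields a nullary fact, then so does a derivation that is no longer. A fact that is present after $\rho$ rounds of a breadth-first chase is obtained by a relaxed derivation made of $2^{O(\rho)}$ steps of this chase.
\end{fact}

For the first claim, replay the steps and use existing witnesses whenever possible. For the second, keep the step that adds the fact and, recursively, the steps that add its body facts. These belong to earlier rounds.

\paragraph*{Queries and Resources}
A \emph{query} $\Q$ over a finite schema $\Sch$ is an isomorphism-closed class of databases over $\Sch$. It is \emph{homomorphism-closed} if $\D\in\Q$ and $\D\to\D'$ imply $\D'\in\Q$, where the arrow denotes the existence of a homomorphism. A rule set $\Sigma$ \emph{expresses} $\Q$ if a database $\D$ over $\Sch$ is in $\Q$ exactly when $\Sigma$ and $\D$ entail the nullary fact $\p{Goal}$. Equivalently, some chase, and then every chase, from $\D$ yields $\p{Goal}$. Every query expressed by rules is homomorphism-closed.

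Consider all databases over $\Sch$ with at most $n$ nulls. We write
\begin{itemize}
\item $\len_\Sigma(n)$ for the supremum of the lengths of their derivations,
\item $\rnd_\Sigma(n)$ for the supremum of the numbers of rounds of their breadth-first chases, and
\item $\dep_\Sigma(n)$ for the supremum of the depths of the nulls in their derivations.
\end{itemize}

\paragraph*{Machines and Bounds}
A database with nulls among $1,\dots,k$ is given to a machine as a \emph{table}, with one bit for each possible fact. The time complexity of a query is measured in the number $n$ of nulls.

\begin{definition}
Let $\alpha$ be the maximal arity in $\Sch$. A function $r:\mathbb N\to\mathbb N$ is a \emph{proper bound} if it is nondecreasing, $r(n)\geq(n+1)^{\max(4,\alpha)}$, and $r(n)$ is computable in time $2^{O(r(n))}$.
\end{definition}

Every computable function $f$ lies below a proper bound. If $f(i)$ is computed in $t(i)$ steps, take $r(n)=(n+1)^{\max(4,\alpha)}+\sum_{i\leq n}(f(i)+t(i))$.

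We also use relations on words of a common length $m$, written on parallel tracks. Such a relation is \emph{regular} if a finite automaton that reads the tracks together accepts it. A \emph{linear bounded} machine has a single tape that consists of the $m$ input cells, with both ends marked. Every relation in deterministic time $2^{O(m)}$ is accepted by an alternating linear bounded machine \cite{CKS81}. By the usual tape reduction, every relation in nondeterministic time $O(m)$ is accepted by a nondeterministic linear bounded machine in time $m^{O(1)}$.

\section{Expressing Queries in Stages}\label{s:stages}

This section and the next two prove our main result.

\begin{theorem}\label{t:main}
Let $\Q$ be a query over $\Sch$, and let $r$ be a proper bound. For each item below, $\Q$ is homomorphism-closed and in the given class if and only if $\Q$ is expressed by a chase-terminating rule set $\Pi$ with the given property.
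\begin{enumerate}
\item $\DT(2^{O(r(n))})$ and $\len_\Pi(n)\leq2^{O(r(n))}$.
\item $\NT(2^{O(r(n))})$ and $\rnd_\Pi(n)=O(r(n))$.
\item $\DT(2^{2^{O(r(n))}})$ and $\dep_\Pi(n)=O(r(n))$.
\end{enumerate}
\end{theorem}

Fix a homomorphism-closed query $\Q$ in one of the three classes. In case~1, put $d=1$ and $\lambda(L)=2^L$. In cases 2 and 3, put $d=2$ and $\lambda(L)=L$. For a large constant $c$, to be fixed below, let
\[
k(L)=\max\{k\mid c\cdot r(k)\leq\lambda(L)\},
\]
and choose $L_0\geq1$ with $k(L_0)\geq1$. Note that $k(L)$ tends to infinity.

We define a rule set $\Sigma=\R_1\cup\R_2\cup\R_3\cup\R_4$. The set $\R_1$ creates \emph{stages}, each with a \emph{height} $L$. In a stage, $\R_2$ determines which databases over $1,\dots,k(L)$ belong to $\Q$, without looking at the input. Next, $\R_3$ builds assignments of these numbers to the input nulls. Finally, $\R_4$ lets the stage \emph{pass} if every way of assigning numbers leads to a member of $\Q$. Only a passed stage has a successor.

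Variables named $a$ are \emph{data} variables, and variables named $t$ are \emph{token} variables. Neither kind shares a predicate position with any other kind of variable. The rules only read the unary predicate $\p{Brake}$, and they only write the unary predicate $\p{Real}$. We say that \emph{the brake is pulled} if some null satisfies both. This has no effect in $\Sigma$; Section~\ref{s:brake} will give it one.

\paragraph{$\R_1$: Stages}
Let $\p{Succ}^l(u,v)$ abbreviate a $\p{Succ}$-path with $l$ edges whose inner nodes are existentially quantified. The set $\R_1$ consists of the following rules, for all $\p p\in\Sch$ and all argument positions $l$.
\begin{align}
&\to\exists u,e.\,\p{Zero}(u)\wedge\p{Succ}^{L_0}(u,e)\wedge\p{Stage}(e)\label{r:start}\\
\p{Pass}(e)&\to\exists u,v.\,\p{Zero}(u)\wedge\p{Succ}(u,v)\wedge\p{Copy}(e,v)\label{r:next}\\
\p{Copy}(y,u)\wedge\p{Succ}(x,y)&\to\exists v.\,\p{Succ}^d(u,v)\wedge\p{Copy}(x,v)\label{r:copy}\\
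\p{Copy}(x,e)\wedge\p{Zero}(x)&\to\p{Stage}(e)\label{r:stage}\\
\p p(\vec a)&\to\p{Dom}(a_l)\\
\p{Succ}(x,y)&\to\p{Lt}(x,y)\\
\p{Lt}(x,y)\wedge\p{Lt}(y,z)&\to\p{Lt}(x,z)\\
\p{Lt}(x,x)\wedge\p{Brake}(t)&\to\p{Real}(t)\label{r:cycle}
\end{align}

A \emph{stage} is a null that satisfies $\p{Stage}$. A null created by $\R_1$ either satisfies $\p{Zero}$ and has no $\p{Succ}$-predecessor, or does not satisfy $\p{Zero}$ and has exactly one. A stage is \emph{clean of height $L$} if it is new and $L$ predecessor steps lead from it, through new nulls, to a new $\p{Zero}$-null. The \emph{children} of a null $e$ are the stages obtained by applying \eqref{r:next} to $e$, continuing from the resulting $\p{Copy}$-fact with \eqref{r:copy}, and finishing with \eqref{r:stage}.

\begin{lemma}\label{l:stages}
Consider a derivation from a database in which $\p{Succ}$ is acyclic. Every child is clean. A clean stage of height $L$ has at most one child, and its height is $dL+1$. If $\R_1$ creates infinitely many nulls, then there is an infinite sequence of clean stages, each a child of the previous one.
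\end{lemma}
\begin{proof}
The predecessors of a child lead to the $\p{Zero}$-null created by \eqref{r:next}. Starting from a clean stage of height $L$, rule \eqref{r:copy} has no choice and reaches $\p{Zero}$ after exactly $L$ steps. This gives the first two claims.

A new $\p{Succ}$-fact ends in a null created by the same step. Hence $\p{Succ}$ stays acyclic, and only finitely many $\p{Succ}$-paths end in any given null. So each $\p{Copy}$-fact gives rise to finitely many applications of \eqref{r:copy}, and each null has finitely many children.

If $\R_1$ creates infinitely many nulls, then \eqref{r:next} is applied infinitely often, and there are infinitely many stages. Only finitely many of them are not children, since such a stage is old, is created by \eqref{r:start}, or stems from an initial $\p{Copy}$-fact. The parent of a child is old or is an earlier stage. K\"onig's Lemma now gives the sequence.
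\end{proof}

All remaining rules are \emph{local}. This means that their bodies implicitly contain $\p{Stage}(e)$, and that every predicate not occurring in $\R_1$ or $\Sch$ has $e$ as an implicit extra argument. Different stages therefore have separate facts over these predicates. A clean stage initially has none.

\paragraph{$\R_2$: Words and Machines}
A stage of height $L$ can work with words of length $2^L$.

\begin{lemma}\label{l:words}
Given finitely many relations on binary words, each in deterministic time $2^{O(m)}$, there is a set $\R_2$ of local rules, with a predicate for each relation, such that the following hold.
\begin{enumerate}
\item If $\p{Succ}$ is acyclic, $\R_2$ creates finitely many nulls in each stage.
\item In a clean stage $e$ of height $L$, with $m=2^L$, it creates $2^{O(m)}$ nulls, of depth at most $L+1$ above that of $e$. Each word of length $m$ is represented by at most one null. Every derived fact for one of the relations is a true statement about words of length $m$. Once the rules of $\R_2$ hold in $e$, all such statements have been derived.
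\item If the relations are in nondeterministic time $O(m)$, then $\R_2$ can be chosen so that its rules hold in a clean stage $e$ within $O(L)$ sweeps after $\p{Stage}(e)$ appears.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a linear bounded machine for each relation. Let $\Gamma$ contain $0$, $1$, and the symbols needed to write the configurations of these machines as words of length $m$. For $\gamma\in\Gamma$, use the rules
\begin{align*}
&\to\exists x.\,\p{Sym}_\gamma(x)\wedge\p{Lvl}(x,e)\\
\p{Lvl}(x,u)\wedge\p{Lvl}(y,u)\wedge\p{Succ}(u',u)&\to\exists z.\,\p{Cat}(x,y,z)\wedge\p{Lvl}(z,u').
\end{align*}
All other rules of $\R_2$ will be Datalog rules. In any stage, the second arguments of $\p{Lvl}$ are old nulls, $e$, or iterated predecessors of $e$. They form a finite acyclic graph, and induction along it proves item~1. In a clean stage, the nulls at the $l$-th predecessor of $e$ represent distinct words in $\Gamma^{2^l}$. All these words are present after $l+1$ sweeps.

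A regular relation $\p R$ is computed from its automaton as follows. For each transition from $q$ to $q'$ on a tuple $\vec\gamma$, add $\bigwedge_l\p{Sym}_{\gamma_l}(x_l)\to\p R_{q,q'}(\vec x)$. For all states $q,q',q''$, the initial state $q_0$, and each final state $q_f$, add
\begin{align*}
\textstyle\p R_{q,q'}(\vec x)\wedge\p R_{q',q''}(\vec y)\wedge\bigwedge_l\p{Cat}(x_l,y_l,z_l)&\to\p R_{q,q''}(\vec z)\\
\p R_{q_0,q_f}(\vec x)\wedge\p{Lvl}(x_1,u)\wedge\p{Zero}(u)&\to\p R(\vec x).
\end{align*}
By induction on the level, these rules compute exactly the restriction of $\p R$ to $\Gamma^m$, in $O(L)$ sweeps.

Now let $\p T$ be one of the given relations. We may assume that its alternating machine branches at most two ways. The following relations are regular:
\begin{itemize}
\item $\p{Init}(\vec y,x)$: $x$ is the initial configuration on $\vec y$;
\item $\p{Fin}(x)$: $x$ is a configuration in an accepting state;
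\item $\p{Fork}(x,y,z)$: $x$ is universal with successors $y,z$, or existential with a successor $y=z$.
\end{itemize}
With separate predicates for each machine, $\p T$ is computed by
\begin{gather*}
\p{Fin}(x)\to\p{Acc}(x),\qquad
\p{Fork}(x,y,z)\wedge\p{Acc}(y)\wedge\p{Acc}(z)\to\p{Acc}(x),\\
\p{Init}(\vec y,x)\wedge\p{Acc}(x)\to\p T(\vec y).
\end{gather*}
This proves item~2.

For item~3, take instead a nondeterministic machine that runs for at most $N^L$ steps on inputs of length $2^L\geq2$, where $N$ is a constant. Let $\p{Step}$ be the regular relation ``in at most one step'', and use
\begin{align*}
\p{Step}(x,y)&\to\p{Reach}(x,y,e)\\
\textstyle\bigwedge_{l<N}\p{Reach}(x_l,x_{l+1},u)\wedge\p{Succ}(u',u)&\to\p{Reach}(x_0,x_N,u')\\
\p{Init}(\vec y,x)\wedge\p{Reach}(x,x',u)\wedge\p{Fin}(x')&\to\p T(\vec y).
\end{align*}
At the $l$-th predecessor of $e$, the predicate $\p{Reach}$ describes runs of at most $N^l$ steps. Each level takes one further sweep.
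\end{proof}

Let $m=2^L$ and $k=k(L)$. We encode a number $j\leq k$ as $1^j0^{m-j}$, and a database $\C$ with nulls among $1,\dots,k$ as its table, padded to length $m$. We apply Lemma~\ref{l:words} to the following relations, which are empty unless $m=2^L$ with $L\geq L_0$:
\begin{gather*}
\p{First}(0),\qquad \p{Nxt}(j,j+1)\text{ for }j<k,\qquad \p{Leq}(i,j)\text{ for }1\leq i\leq j\leq k,\\
\p{Top}(j,\min(j+1,k))\text{ for }j\leq k,\\
\p{Empty}(\emptyset),\qquad \p{Add}_{\p p}(\C,\vec\imath,\C\cup\{\p p(\vec\imath)\}),\qquad \p{Yes}(\C)\text{ for }\C\in\Q.
\end{gather*}

We check the hypotheses for large $c$. A table has at most $|\Sch|\,r(k)\leq\lambda(L)$ bits. To find $k$, run the algorithm for $r$ on the arguments up to $\lambda(L)$. Abort a run after $2^{O(\lambda(L)/c)}$ steps, since by then the value must exceed $\lambda(L)/c$. Because $r(k)\leq\lambda(L)/c$, membership of $\C$ in $\Q$ takes
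\begin{itemize}
\item deterministic time $2^{O(m/c)}$ in case~1,
\item nondeterministic time $m^{O(1/c)}$ in case~2, and
\item deterministic time $2^{m^{O(1/c)}}$ in case~3.
\end{itemize}
So the lemma applies in all cases, and in case~2 we use its item~3.

\paragraph{$\R_3$: Worlds}
A \emph{world} assigns numbers to input nulls. The fact $\p{World}(w,j,t)$ says that $w$ uses the numbers $1,\dots,j$ and carries the token $t$.
\begin{align}
\p{Nxt}(i,j)&\to\p{Lt}(i,j)\\
\p{First}(j)\wedge\p{Brake}(t)&\to\exists w.\,\p{Root}(w)\wedge\p{World}(w,j,t)\label{r:root}\\
\p{World}(w,j,t)&\to\p{Pre}(w,w)\\
\p{Pre}(v,w)\wedge\p{Ins}(u,a,i,v)&\to\p{Pre}(u,w)\wedge\p{Ins}(w,a,i,w)\label{r:walk}\\
\p{Pre}(u,w)\wedge\p{Root}(u)&\to\p{Done}(w)\\
\varphi\wedge\p{Nxt}(j,j')&\to\exists v.\,\p{Ins}(w,a,j',v)\wedge\p{World}(v,j',t)\label{r:new}\\
\varphi\wedge\p{Leq}(i,j)&\to\exists v,t'.\,\p{Ins}(w,a,i,v)\wedge\p{World}(v,j,t')\label{r:reuse}
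\end{align}
Here $\varphi$ abbreviates $\p{Done}(w)\wedge\p{World}(w,j,t)\wedge\p{Dom}(a)$. Rule \eqref{r:new} gives $a$ the next unused number and keeps the token. Rule \eqref{r:reuse} gives $a$ a used number and replaces the token. In either case we call $v$ an \emph{extension} of $w$, with \emph{label} $(a,j')$ or $(a,i)$, respectively. The \emph{history} of a world is the sequence of labels of the extensions that led to it. A \emph{loop} is a fact $\p{Ins}(w,a,i,w)$.

\begin{lemma}\label{l:guard}
In any stage of any derivation, rule \eqref{r:reuse} is never applied to a world with a label from its history.
\end{lemma}
\begin{proof}
Let $w_1,\dots,w_l=w$ be the extensions that led to $w$, where $l\geq1$. Since $w$ is new, $\p{Done}(w)$ rests on applications of \eqref{r:walk} that lead from $\p{Pre}(w,w)$ to some $\p{Pre}(u,w)$ with $\p{Root}(u)$. No $w_s$ is a root. The only $\p{Ins}$-facts that end in $w_s$ are loops and the fact that created $w_s$. So these applications use all $l$ creating facts, and they leave a loop at $w$ for each label. Such a loop satisfies the head of \eqref{r:reuse} with $v=w$ and $t'=t$.
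\end{proof}

Call a world \emph{pure} if it arises from a root by \eqref{r:new} alone. In a clean stage, Lemma~\ref{l:guard} and induction on the derivation give the following.
\begin{itemize}
\item[(W1)] There is at most one root for each $\p{Brake}$-null. A world has at most one extension with a given label, and no history repeats a label.
\item[(W2)] A world $w$ has exactly one fact $\p{World}(w,j,t)$, and the numbers in its history are exactly $1,\dots,j$. The token $t$ is a $\p{Brake}$-null if and only if $w$ is pure. In this case each number occurs once.
\item[(W3)] Every $\p{Ins}$-fact either creates an extension or is a loop whose label is in the history of its world. In a chase, every world receives all these loops and a $\p{Done}$-fact.
\end{itemize}

\paragraph{$\R_4$: Passing a Stage}
The last rules determine which worlds \emph{win}. Rule \eqref{r:sub} is instantiated for each $\p p\in\Sch$.
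\begin{align}
\p{World}(w,j,t)\wedge\p{Empty}(y)&\to\p{Sub}(w,y)\label{r:empty}\\
\textstyle\p{Sub}(w,y)\wedge\p{Add}_{\p p}(y,\vec\imath,y')\wedge\p p(\vec a)\wedge\bigwedge_l\p{Ins}(w,a_l,i_l,w)&\to\p{Sub}(w,y')\label{r:sub}\\
\p{Sub}(w,y)\wedge\p{Yes}(y)\wedge\p{World}(w,j,t)&\to\p{Win}(w)\wedge\p{Real}(t)\label{r:win}\\
\p{World}(w,j,t)\wedge\p{Dom}(a)\wedge\p{First}(i)&\to\p{All}(w,a,i)\\
\p{All}(w,a,i)\wedge\p{Nxt}(i,i')\wedge\p{Ins}(w,a,i',v)\wedge\p{Win}(v)&\to\p{All}(w,a,i')\label{r:all}\\
\p{World}(w,j,t)\wedge\p{Top}(j,i)\wedge\p{All}(w,a,i)&\to\p{Win}(w)\label{r:split}\\
\p{Root}(w)\wedge\p{Win}(w)&\to\p{Pass}(e)
\end{align}

\begin{lemma}\label{l:game}
Consider a derivation of $\Sigma$. Let $\D$ be the $\Sch$-part of its initial database, and let $n$ be the number of nulls in the data positions of that database. Let $e$ be a clean stage of height $L$, and let $k=k(L)$.
\begin{enumerate}
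\item If rule \eqref{r:win} pulls the brake in $e$, then $\D\in\Q$.
\item If $n\leq k$ and $e$ is passed, then the brake was pulled before.
\item If $\D\in\Q$, there is a $\p{Brake}$-null, and the derivation is a chase, then $e$ is passed.
\end{enumerate}
\end{lemma}
\begin{proof}
For a world $w$, let $\D^w$ consist of the facts $\p p(\vec\imath)$ for which there is $\p p(\vec a)\in\D$ such that every $(a_l,i_l)$ is in the history of $w$. By (W3), $\p{Sub}(w,\C)$ is derived only if $\C\subseteq\D^w$, and a chase derives it for all such $\C$.

(1) By (W2), the world $w$ in question is pure. Sending each number to the unique null paired with it is a homomorphism $\D^w\to\D$. Since $\D^w$ contains a member of $\Q$, we get $\D\in\Q$.

(2) Call a world \emph{honest} if it is pure and no null occurs twice in its history. Roots are honest, so some honest world wins. Let $w$ be the first to do so, and let it use the numbers $1,\dots,j$.

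Suppose that $w$ wins by \eqref{r:split} with the null $a$. Then, for each $i$ with $1\leq i\leq\min(j+1,k)$, there is a fact $\p{Ins}(w,a,i,v_i)$ such that $v_i$ won earlier. If some $(a,i)$ is in the history of $w$, then $v_i=w$ by Lemma~\ref{l:guard}. Otherwise $j<n\leq k$, and $v_{j+1}$ was created by \eqref{r:new} and is honest. Both cases contradict the choice of $w$. So $w$ wins by \eqref{r:win}, which pulls the brake by (W2).

(3) We show that every world $w$ wins, by induction on the number of nulls of $\D$ missing from its history. If none is missing, then $\D\to\D^w$. Hence $\D^w\in\Q$, and \eqref{r:win} applies. If $a$ is missing, then $w$ has an extension with label $(a,i)$ for each $i$ with $1\leq i\leq\min(j+1,k)$. All of them win by induction, and \eqref{r:split} applies.
\end{proof}

Item~2 uses neither fairness nor any property of $\Q$. This is why our bounds will hold for every strategy.

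\section{Stopping the Chase}\label{s:brake}

We now modify $\Sigma$ so that pulling the brake immediately ends the creation of nulls. The transformation is a variant of the one in \cite{BCKRT21}.

\begin{definition}
Data and token variables, and the positions in which they occur in $\Sigma$, are \emph{exempt}. For a conjunction $\psi$, let $\psi^+$ be $\psi$ with $\p{Real}(x)$ added for each non-exempt variable $x$, including the implicit $e$. The set $\brake(\Sigma)$ contains $\beta^+\to\eta$ for each Datalog rule $\beta\to\eta$ of $\Sigma$. For each other rule $\beta\to\exists\vec z.\,\eta$, it contains
\begin{align}
\beta^+\wedge\p{Brake}(b)&\to\eta[\vec z/b]\label{r:hold}\\
\beta^+\wedge\p{Brake}(b)\wedge\eta[\vec z/b]&\to\exists\vec z.\,\eta^+\label{r:create}
\end{align}
where $\eta[\vec z/b]$ has $b$ in place of every variable in $\vec z$. Finally, it contains
\begin{align}
&\to\exists b.\,\p{Brake}(b)\label{r:brake}\\
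\p{Brake}(b)\wedge\p{Real}(b)&\to\p{Goal}\label{r:goal}\\
\p{Goal}\wedge\p q(\vec x)&\to\p{Real}(x_l)\label{r:real}\\
\textstyle\p{Goal}\wedge\bigwedge_l\p{Real}(x_l)&\to\p q(\vec x)\label{r:flood}
\end{align}
for all predicates $\p q$ of $\Sigma$, except that \eqref{r:flood} is omitted for $\p q\in\Sch\cup\{\p{Brake}\}$.
\end{definition}

A fact of $\Sigma$ is \emph{visible} if all its arguments in non-exempt positions satisfy $\p{Real}$. The \emph{trace} of a derivation of $\brake(\Sigma)$ is the sequence of its sets of visible facts. Here we drop repetitions and ignore the $\p{Real}$-facts added by \eqref{r:create}.

\begin{lemma}\label{l:brake}
Consider a derivation of $\brake(\Sigma)$ from a database $\D$. If $\D$ is over $\Sch$, the following hold.
\begin{enumerate}
\item Up to and including the step that pulls the brake, the trace is a derivation of $\Sigma$ from $\D\cup\{\p{Brake}(b)\}$, where $b$ is the null that \eqref{r:brake} creates. No null is created afterwards.
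\item A chase yields $\p{Goal}$ if and only if it pulls the brake. If it does not, its trace is a chase.
\item In a breadth-first chase, any two consecutive rounds after the first, and before the brake is pulled, give a sweep of the trace. At most three rounds follow the one that pulls the brake.
\end{enumerate}
For arbitrary $\D$, we have:
\begin{enumerate}\setcounter{enumi}{3}
\item If the derivation is an infinite chase, then a suffix of its trace is an infinite chase of $\Sigma$ in which the brake is not pulled. If the former is Datalog-first, so is the latter.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume first that the brake is not pulled and $\p{Goal}$ is absent. Every head atom of a non-Datalog rule of $\Sigma$ has an existential variable in a non-exempt position. Hence \eqref{r:hold} adds only invisible facts. Matches of $\beta^+$ and $\eta^+$ are exactly the visible matches of $\beta$ and $\eta$. So an application of $\beta^+\to\eta$ or of \eqref{r:create} is an application of an applicable trigger of $\Sigma$ to the visible facts. Conversely, a trigger of $\Sigma$ becomes inapplicable once the corresponding trigger of $\beta^+\to\eta$, or those of \eqref{r:hold} and then \eqref{r:create}, have been dealt with.

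An invisible fact can become visible only when an old null or a $\p{Brake}$-null receives $\p{Real}$. If $\D$ is over $\Sch$, this does not happen before the brake is pulled. Only $\p{Dom}$-facts can be derived before $b$ exists, so we may regard $\p{Brake}(b)$ as present from the start.

A trigger of \eqref{r:create} whose $b$ satisfies $\p{Real}$ is inapplicable, because $b$ witnesses all of $\vec z$. Once the brake is pulled on a database over $\Sch$, three rounds of \eqref{r:goal}--\eqref{r:flood} therefore produce all facts that any rule could require. This proves items 1--3.

For item~4, note that there are finitely many $\p{Brake}$-nulls. If $\p{Goal}$ appeared, all of them would eventually satisfy $\p{Real}$, and the chase would be finite. So $\p{Goal}$ never appears, and by fairness the brake is never pulled. Start the suffix at a point where a $\p{Brake}$-null exists and no further old null will receive $\p{Real}$. The first paragraph shows that this suffix is a chase of $\Sigma$ and inherits the Datalog-first property. It is infinite because \eqref{r:create} is applied infinitely often.
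\end{proof}

\begin{lemma}\label{l:infinite}
An infinite chase of $\Sigma$ in which the brake is not pulled contains an infinite sequence of passed clean stages, each a child of the previous one.
\end{lemma}
\begin{proof}
We may assume that there is a $\p{Brake}$-null, since this holds in every trace to which we apply the lemma; \emph{chases of $\Sigma$ are understood to start with one}. By fairness and \eqref{r:cycle}, neither $\p{Succ}$ nor $\p{Nxt}$ has a cycle. By Lemma~\ref{l:stages}, it suffices to show that the local rules create finitely many nulls in each stage, whether clean or not.

For $\R_2$, this is Lemma~\ref{l:words}. Consequently there are finitely many labels and roots, and every world has finitely many extensions. Consider a chain of extensions. By Lemma~\ref{l:guard}, it uses \eqref{r:reuse} finitely often. Each new world has a single $\p{World}$-fact. Its second argument is kept by \eqref{r:reuse} and is moved along the finite acyclic relation $\p{Nxt}$ by \eqref{r:new}. So the chain is finite, and K\"onig's Lemma applies.
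\end{proof}

\begin{lemma}\label{l:correct}
The set $\brake(\Sigma)$ is chase-terminating and expresses $\Q$.
\end{lemma}
\begin{proof}
By Lemmas \ref{l:brake}(4) and \ref{l:infinite}, an infinite chase would give passed clean stages of unbounded height without the brake being pulled. This contradicts Lemma~\ref{l:game}(2).

Now consider a chase from a database $\D$ over $\Sch$. All stages in its trace are clean, so $\p{Lt}$ is acyclic until the brake is pulled. If the chase yields $\p{Goal}$, the brake was therefore pulled by \eqref{r:win}, and $\D\in\Q$ by Lemma~\ref{l:game}(1).

Suppose that $\D\in\Q$ but the chase does not yield $\p{Goal}$. Then its trace is a chase of $\Sigma$. By Lemma~\ref{l:game}(3), every stage is passed and hence has a child. This contradicts termination.
\end{proof}

\section{Bounding the Chase}\label{s:bounds}

\begin{lemma}\label{l:upper}
In each of the three cases, $\brake(\Sigma)$ obeys the bound of Theorem~\ref{t:main}.
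\end{lemma}
\begin{proof}
Consider a derivation from a database over $\Sch$ with $n$ nulls, and its trace until the brake is pulled. By Lemma~\ref{l:brake}(1), this part of the trace accounts for all nulls. Its stages form one sequence, with heights $L_0,dL_0+1,\dots$ Along this sequence, $\lambda(L)$ grows by a factor between $2$ and $3$ in each step.

Let $L^*$ be the first of these heights with $k(L^*)\geq n$, that is, with $\lambda(L^*)\geq c\cdot r(n)$. Then $\lambda(L^*)=O(r(n))$. By Lemma~\ref{l:game}(2), no stage beyond height $L^*$ is begun. In a stage of height $L\leq L^*$, with $k=k(L)$, the definition of a proper bound gives
\begin{equation}\label{e:small}
k^\alpha\leq\lambda(L)\qquad\text{and}\qquad(n+1)^2(k+1)^2\leq\sqrt{r(n)\,\lambda(L)}=O(r(n)).
\end{equation}
By (W1), histories have length at most $nk$.

\emph{Case 1.} There are at most $L^*$ stages. Each accounts for $O(L)$ nulls of $\R_1$, for $2^{O(2^L)}$ nulls of $\R_2$, and for at most $(nk+1)^{nk}\leq2^{(nk)^2}$ worlds and as many tokens. So there are $2^{O(r(n))}$ nulls, and hence $2^{O(r(n))}$ possible facts. Every step adds a fact.

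\emph{Case 2.} We count the sweeps for one stage.
\begin{itemize}
\item The rules of $\R_2$ need $O(L)$ sweeps.
\item A world with a history of length $l$ has its loops, its $\p{Done}$-fact, and its extensions within $O(l+1)$ sweeps. So $\R_3$ needs $O((n+1)^2k^2)$ further sweeps.
\item The $\p{Sub}$-facts need $O(k^\alpha)$ more sweeps, one for each fact of a table.
\item The first derivation of $\p{Win}(w)$ cannot use a loop in \eqref{r:all}, since that would require $\p{Win}(w)$. Once it is settled which extensions of $w$ win, $O(k)$ sweeps therefore settle $w$ and its $\p{All}$-facts. This adds $O((nk+1)k)$ sweeps in total.
\item If the stage is passed, its child appears within $O(L)$ sweeps.
\end{itemize}
The $\p{Lt}$-facts are complete within the same bounds. By \eqref{e:small}, a stage takes $O(L+\sqrt{r(n)L})$ sweeps. The heights grow geometrically up to $L^*=O(r(n))$, so the sum is $O(r(n))$. Lemma~\ref{l:brake}(3) turns this into a bound on rounds.

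\emph{Case 3.} The set $\R_1$ creates $O(L^*)$ nulls in total, and only these occur in its frontiers. The rules of $\R_2$ add at most $L+1$ to the depth, and those of $\R_3$ at most $nk+1$. The total is $O(r(n))$.
\end{proof}

\begin{lemma}\label{l:lower}
If a rule set $\Pi$ expresses $\Q$ and obeys one of the bounds of Theorem~\ref{t:main}, then $\Q$ lies in the corresponding class.
\end{lemma}
\begin{proof}
(1) Apply triggers until none is applicable. Each step takes time polynomial in the current size.

(2) By Fact~\ref{f:relaxed}, each member of $\Q$ has a relaxed derivation of $\p{Goal}$ of length $2^{O(r(n))}$. Guess and check it. Relaxed derivations are sound, so no other database is accepted.

(3) A derivation applies a rule at most once to the same frontier values. The number of nulls of depth at most $\delta+1$ is thus bounded by a fixed polynomial in the number of nulls of depth at most $\delta$. Hence there are at most $(n+2)^{2^{O(r(n))}}=2^{2^{O(r(n))}}$ nulls, and we proceed as in (1).
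\end{proof}

Lemmas \ref{l:correct}, \ref{l:upper}, and \ref{l:lower} prove Theorem~\ref{t:main}.

\section{Limitations at the Polynomial Level}\label{s:ef}

A rule set for $\Q$ has \emph{short witnesses} if every $\D\in\Q$ has some derivation of $\p{Goal}$ whose length is polynomial in the number of nulls of $\D$. This derivation need not follow any particular strategy. By Fact~\ref{f:relaxed}, logarithmically many rounds imply short witnesses. A query with short witnesses is homomorphism-closed and in NP. We ask whether terminating rule sets achieve the converse.

We recall some notions from \cite{CR79,KP89}. A \emph{proof system} is a polynomial-time function from words, called proofs, onto the propositional tautologies. A \emph{Frege system} is a finite, sound, and implicationally complete set of inference schemes. \emph{Extended Frege} (EF) also allows lines $q\leftrightarrow\psi$ for fresh variables $q$. Up to polynomials, the size of EF proofs does not depend on the schemes or the connectives. We take all Boolean functions of arity at most two as connectives. A \emph{refutation} of a set $\Phi$ derives $0$ from $\Phi$; up to polynomials, this is the same as proving $\neg\bigwedge\Phi$. EF is \emph{optimal} if, for every proof system $P$, tautologies with $P$-proofs of size $s$ have EF proofs of size polynomial in $s$. Whether EF is optimal is a long-standing question.

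\begin{theorem}\label{t:ef}
The following are equivalent.
\begin{enumerate}
\item EF is optimal.
\item Every homomorphism-closed query in NP is expressed by a rule set with short witnesses whose Datalog-first chases are finite on all databases.
\item Every homomorphism-closed query $\Q$ in NP is expressed by a rule set with short witnesses that has, for each input database $\D\notin\Q$, a finite model containing $\D$ but not $\p{Goal}$.
\end{enumerate}
\end{theorem}

The result of a finite chase is a finite model, so (2) implies (3). The next two lemmas give the other implications.

\begin{lemma}\label{l:ef1}
In Theorem~\ref{t:ef}, (1) implies (2).
\end{lemma}
\begin{proof}
Let $\Q$ be homomorphism-closed and in NP. If $\emptyset\in\Q$, the rule $\to\p{Goal}$ suffices, so assume $\emptyset\notin\Q$.

\emph{The rules.} Put $d=1$, and let $k(L)$ be the largest $k$ with $c(k+1)^c\leq2^L$. For large $c$, the relations of Section~\ref{s:stages} are in nondeterministic time $O(m)$.

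Fix a deterministic decider for $\Q$, and enumerate the databases by their tables. Let $2^\nu$ be the largest power of two that divides $L$. Let $\B_L$ be the $\nu$-th database if its nulls are among $1,\dots,k(L)$ and the decider rejects it within $L$ steps. Otherwise let $\B_L=\emptyset$. Then $\B_L\notin\Q$, and every non-member of $\Q$ is isomorphic to $\B_L$ for infinitely many $L$.

Apply Lemma~\ref{l:words}(3) with three further kinds of relations: $\p{Idx}(i)$ for $0\leq i\leq k$, $\p{Last}(k)$, and $\p{Out}_{\p p}(\vec\imath)$ for tuples over $1,\dots,k$ with $\p p(\vec\imath)\notin\B_L$.

For a database $\D$, let $\Phi_{\D,L}$ consist of the formulas $x_{a,0}$ and $\neg x_{a,k}$ for all nulls $a$, and the clauses
\[
\textstyle\bigvee_l(\neg x_{a_l,i_l-1}\vee x_{a_l,i_l})\qquad\text{for }\p p(\vec a)\in\D\text{ and }\p{Out}_{\p p}(\vec\imath).
\]
This set is satisfiable if and only if $\D\to\B_L$. Given a homomorphism $h$, let $x_{a,i}$ say that $h(a)>i$. Given a satisfying assignment, send $a$ to any $i$ such that $x_{a,i-1}$ is true and $x_{a,i}$ is false.

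Fix a large constant $\kappa$, and introduce a local predicate for every Boolean relation of arity at most $\kappa$. Write $[\psi]$ for the atom that asserts a formula $\psi$ of its variables, and $\p{Bool}$ for the full unary relation. Let $\Sigma'$ consist of $\R_1$, $\R_2$, $\R_3$ without \eqref{r:reuse}, rules \eqref{r:empty}--\eqref{r:win}, and two further groups of local rules. The first group comprises the finitely many Datalog rules over the new predicates that have at most $\kappa$ variables and are valid over $\{0,1\}$. The second is
\begin{align}
\p{Dom}(a)\wedge\p{Idx}(i)&\to\exists x.\,\p{Var}(a,i,x)\wedge\p{Bool}(x)\notag\\
\p{Var}(a,i,x)\wedge\p{First}(i)&\to[x]\notag\\
\p{Var}(a,i,x)\wedge\p{Last}(i)&\to[\neg x]\notag\\
\textstyle\p p(\vec a)\wedge\p{Out}_{\p p}(\vec\imath)\wedge\bigwedge_l\chi_l&\to\textstyle[\bigvee_l(\neg x_l\vee y_l)]\notag\\
\textstyle\bigwedge_l\p{Bool}(x_l)&\to\exists z.\,[z\leftrightarrow f(\vec x)]\label{r:gate}\\
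[0]&\to\p{Pass}(e)\notag
\end{align}
for all $\p p\in\Sch$ and all connectives $f$, where $\chi_l$ is $\p{Nxt}(i'_l,i_l)\wedge\p{Var}(a_l,i'_l,x_l)\wedge\p{Var}(a_l,i_l,y_l)$. We claim that $\brake(\Sigma')$ is as required. Lemma~\ref{l:brake} holds for it with the same proof.

\emph{Simulating proofs.} Suppose that the propositional variables are represented by $\p{Bool}$-nulls. By choosing witnesses for \eqref{r:gate}, we assign a null $g(\psi)$ to each formula $\psi$, with one application per subformula. For an extension line $q\leftrightarrow\psi$, put $g(q)=g(\psi)$.

For every line $\psi$ of an EF derivation, we can now derive $[x]$ with $x=g(\psi)$ in one step. Indeed, an inference scheme has boundedly many subformulas. The atoms that relate their nulls, together with the truth of the premises, imply the truth of the conclusion. For large $\kappa$, this is a rule of the first group. The same holds for extension lines and for the formulas of $\Phi_{\D,L}$, which have bounded size. Thus a refutation of $\Phi_{\D,L}$ of size $s$ yields $\p{Pass}(e)$ in $O(s)$ relaxed steps, given the facts of $\R_2$.

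\emph{Correctness and short witnesses.} As before, $\p{Goal}$ is derived from a database $\D$ over $\Sch$ only if $\D\in\Q$. Conversely, let $\D\in\Q$ have $n$ nulls. Then $\D\not\to\B_L$ for every $L$. So we obtain a proof system by extending a Frege system as follows: $\D$, an NP certificate for $\D\in\Q$, and the word $1^{2^L}$ together count as a proof of $\neg\bigwedge\Phi_{\D,L}$. By optimality, $\Phi_{\D,L}$ has an EF refutation of size polynomial in $n$ and $2^L$.

Use these refutations to pass all stages below the first one with $k(L)\geq n$. For this stage, $2^L$ is polynomial in $n$. There, build a pure world that lists the nulls of $\D$, apply \eqref{r:sub} once for each fact of $\D$, and pull the brake by \eqref{r:win}. We need polynomially many facts of $\R_2$. Taken from one breadth-first chase of $\R_2$ per stage, each costs $2^{O(L)}$ steps by Fact~\ref{f:relaxed}. A step of $\Sigma'$ costs at most two steps of $\brake(\Sigma')$. Fact~\ref{f:relaxed} now gives a derivation of $\p{Goal}$ of polynomial length.

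\emph{Termination.} Suppose that there is an infinite Datalog-first chase, and pass to a chase of $\Sigma'$ by Lemma~\ref{l:brake}(4). We first show that \eqref{r:gate} is applied finitely often in each stage.

Let $X$ be the finite set of $\p{Bool}$-nulls of the stage that are not created by \eqref{r:gate}. Define $g$ for all formulas over $X$, using witnesses in the result of the chase. By the simulation and the completeness of Frege systems, the nulls of equivalent formulas are eventually related by $[x\leftrightarrow y]$. Let $F$ consist of $X$ and one null $g(\psi)$ for each Boolean function of $X$. Then, from some point on, every trigger of \eqref{r:gate} with arguments in $F$ has a witness in $F$.

Consider a later moment at which all Datalog rules hold. By induction on the order of creation, every $\p{Bool}$-null is related by $[x\leftrightarrow y]$ to a member of $F$. Replacing equivalent arguments is a valid rule, so \eqref{r:gate} is not applicable. As the chase is Datalog-first, this rule is never applied again.

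The proof of Lemma~\ref{l:infinite} now gives passed clean stages of all sufficiently large heights. Let $\D$ be the $\Sch$-part of the database. If $\D\in\Q$, fairness pulls the brake in a large enough stage, a contradiction. If $\D\notin\Q$, then $\D\to\B_L$ for one of these heights $L$. Extend the homomorphism arbitrarily to a map from the $\p{Dom}$-nulls to $1,\dots,k$. Give the $\p{Var}$-nulls of this stage the corresponding truth values, and give each null created by \eqref{r:gate} the value of its gate. All derived atoms $[\psi]$ are then true. So the stage is not passed, again a contradiction.
\end{proof}

If we pass every stage unconditionally, the same construction gives short witnesses for all homomorphism-closed queries in NP, without any assumption. The difficulty lies entirely in termination.

For the converse, we want to encode the theorems of an arbitrary proof system as a query. The obstacle is that a homomorphism may shrink a database until its proof is too long to serve as an NP certificate. We overcome this with small-bias sets.

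\begin{fact}[\cite{NN93,AGHP92}]\label{f:bias}
Given $v,s\geq1$, one can compute in time polynomial in $v$ and $s$ a nonempty multiset $U\subseteq\mathbb F_2^v$ such that $|\mathbb E_{u\in U}(-1)^{f(u)}|\leq1/s$ for every nonzero linear form $f$.
\end{fact}

\begin{lemma}\label{l:ef2}
In Theorem~\ref{t:ef}, (3) implies (1).
\end{lemma}
\begin{proof}
Let $P$ be a proof system. We use ternary predicates $\p{Nand}$ and $\p{Xor}$ and a unary predicate $\p{False}$. Let $\B$ be the database on $\{0,1\}$ that interprets them by the graphs of the two operations and by $\{0\}$.

\emph{The query.} For a tautology $\tau$ with a $P$-proof of size $s$, define a database $\C_{\tau,s}$ as follows. Write a $\p{Nand}$-circuit for $\tau$, with nulls $x_1,\dots,x_v$ for its inputs and gates, and mark the output with $\p{False}$. For each $u$ in the multiset $U$ of Fact~\ref{f:bias}, add a chain of $\p{Xor}$-gates that computes $\sum_iu_ix_i$. This database is computable from the proof in polynomial time, and $\C_{\tau,s}\not\to\B$.

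For any database $\C$, let $V(\C)$ be the $\mathbb F_2$-vector space generated by its nulls, subject to $x+y=z$ for all $\p{Xor}(x,y,z)\in\C$. Call $\C$ \emph{dense} if at least half of the elements of $V(\C)$ are classes of nulls. Let $\Q_P$ contain $\D$ if $\C\to\D$ for some $\C$ that is of the form $\C_{\tau,s}$, or that is dense and satisfies $\C\not\to\B$. Then $\Q_P$ is homomorphism-closed, and $\B\notin\Q_P$.

\emph{Membership in NP.} A homomorphism $h$ induces a linear map from $V(\C)$ onto $V(h(\C))$, so images of dense databases are dense. If $\C$ is dense and has at most $n$ nulls, then $|V(\C)|\leq2n$. Every homomorphism $\C\to\B$ is given by a linear form on $V(\C)$. So $\C\not\to\B$ can be checked in polynomial time for dense $\C$.

Now let $h:\C_{\tau,s}\to\D$, where $\D$ has $n$ nulls, and let $V=V(h(\C_{\tau,s}))$. The linear map $u\mapsto\sum_iu_ih(x_i)$ from $\mathbb F_2^v$ to $V$ is onto, and it sends each $u\in U$ to the class of a null. Nonzero linear forms on $V$ pull back to nonzero forms. By Parseval's identity, two independent uniform elements of $U$ therefore have the same image with probability at most $1/|V|+1/s^2$. By the Cauchy--Schwarz inequality, $U$ has at least $\min(|V|,s)/2$ distinct images. Hence $h(\C_{\tau,s})$ is dense, or $s\leq2n$.

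It follows that $\D\in\Q_P$ if and only if $\D$ has a dense subset that does not map to $\B$, or $\C_{\tau,s}\to\D$ for a $P$-proof of size $s\leq2n$. Both conditions can be guessed and checked in polynomial time.

\emph{Extracting proofs.} Take a rule set for $\Q_P$ as in (3), and a finite model $\M\supseteq\B$ of it without $\p{Goal}$. For each rule, fix functions that select witnesses in $\M$ from the frontier values whenever witnesses exist. Encode the elements of $\M$ by bit strings of a fixed length. None of this depends on $\tau$.

Consider a derivation of $\p{Goal}$ from $\C_{\tau,s}$ whose length is polynomial in $s$. We turn it into an EF refutation of $\neg\tau$. For each null, introduce extension variables that encode an element of $\M$. A null of $\C_{\tau,s}$ receives the value $0$ or $1$ of its input or gate. A new null receives the witness selected for the values of its frontier. Each definition has bounded size.

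For each fact in the derivation, the statement that it holds in $\M$ under these values is a formula of bounded size. For the initial $\p{Nand}$- and $\p{Xor}$-facts, it follows from the definitions. For the initial $\p{False}$-fact, it follows from $\neg\tau$ by a polynomial-size induction on the subformulas of $\tau$. For a derived fact, it is implied by the formulas of the body facts and the definitions of the new nulls, since $\M$ is a model. This implication has boundedly many variables, so it has a Frege proof with boundedly many symbols. The formula for $\p{Goal}$ is $0$. We have thus obtained a refutation of size polynomial in $s$.
\end{proof}

\section{Discussion and Conclusion}

We have refined the characterisation of decidable homomorphism-closed queries in \cite{BCKRT21} to characterisations of complexity classes. For polynomial bounds, the resulting languages can even be enumerated. No enumerable language with decidable query answering exists for all decidable homomorphism-closed queries \cite{BCKRT21}.

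\begin{corollary}
Chase-terminating rule sets with exponentially bounded $\len$, polynomially bounded $\rnd$, and polynomially bounded $\dep$ capture the homomorphism-closed queries in EXPTIME, NEXPTIME, and 2EXPTIME, respectively. In each case, a recursively enumerable family of such rule sets suffices.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{t:main} with $r(n)=(n+1)^j$ for all large $j$. For the second claim, carry out the construction for every machine with an explicit clock of the relevant kind, letting $\p{Yes}$ hold for the accepted tables. The proofs of termination and of Lemma~\ref{l:upper} use no closure property of the accepted set. So all these rule sets terminate and obey the bounds, and every query of the class is expressed by one of them.
\end{proof}

Theorem~\ref{t:main} also limits the differences between chase variants that were anticipated in \cite{BCKRT21}. For time bounds $2^{O(r)}$ with $r$ proper, one rule set makes all strategies of the standard chase run within a polynomial of the bound. Moreover, the proof of Lemma~\ref{l:lower}(2) does not use termination. Any rule set that derives $\p{Goal}$ within $O(r)$ rounds on the members of its query can therefore be replaced by a chase-terminating one that finishes within $O(r)$ rounds on every input.

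Two questions remain. We have not determined the smallest bounds $r$ for which Theorem~\ref{t:main} holds; Theorem~\ref{t:ef} shows that reaching $r=\log n$ for rounds would prove EF optimal. We also do not know whether item~2 of Theorem~\ref{t:ef} remains equivalent to the others if all chases, and not only the Datalog-first ones, are required to be finite.

\end{document}
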